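# Numerically Stable Coded Computing with the Optimal Precision Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrange coded computing evaluates any polynomial of degree $D$, such as the gradient of a polynomial loss, on $K$ data blocks from the responses of about $DK$ workers. Over the real or complex numbers, its published stability bounds grow exponentially with the number $s$ of stragglers. We show that polynomial growth is achievable, and we determine its exponent. For every $\rho>1$ we construct a linear code that decodes from any $\rho DK$ responses and amplifies their errors by $O((1+s)^{D\rho/(\rho-1)+\epsilon})$, independently of $K$. With a sufficiently large constant redundancy, the $t$-th largest error in the batch is amplified by $O((1+s/t)^{D+\epsilon})$, while every bounded linear code suffers $\Omega((1+s/t)^{D})$ under every decoder. The codes also correct arbitrarily corrupted responses with polynomial amplification, at nearly the threshold of Lagrange coding. The construction is a barycentric interpolation formula on an expanding hyperbolic surface.

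## 1. Introduction

A distributed learning algorithm repeatedly evaluates one function on many blocks of data, and each round is delayed by its slowest workers. Replication protects against $s$ such stragglers only if every block is stored $s+1$ times (Tandon et al., 2017). When the function is a polynomial of degree $D$ in the data, much less storage suffices. In Lagrange coded computing (Yu et al., 2019), each of $N$ workers applies the function to one linear combination of the $K$ blocks, and any $D(K-1)+1$ responses determine all $K$ results. Constant redundancy therefore tolerates a constant fraction of stragglers.

This guarantee assumes exact responses. Suppose the interpolation nodes are roots of unity, and the workers on a fixed arc around the data node $1$ straggle. The polynomial $((1+z)/2)^{D(K-1)}$ equals $1$ at that node and is exponentially small at every remaining worker. Each response then needs $\Omega(K)$ bits of precision, however large the constant redundancy is. Fahim and Cadambe (2019) identify such instability as a principal obstacle to scaling coded computation.

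We ask how much precision is needed when the redundancy is constant and the stragglers are chosen adversarially. The answer is $D\log_2 s$ additional bits, up to a factor $1+\epsilon$ and an additive constant.

The paper makes three contributions. (i) For every degree, we give codes with polynomial error amplification whose recovery threshold is arbitrarily close, in ratio, to that of Lagrange coding. (ii) We show that the optimal exponent at constant redundancy is $D$, for the largest error, for the profile of errors across the batch, and for the batch mean. (iii) We give a stable and efficient decoder for corrupted responses, and a convergence guarantee for gradient descent under arbitrary straggler sequences.

**Related work.** One line of work improves the basis or the nodes of univariate interpolation. Fahim and Cadambe (2019) use Chebyshev grids and obtain condition number $O(N^{2s})$, including for Lagrange coding. Ramamoorthy and Tang (2019) use roots of unity, and their bound enters analog Lagrange coding (Soleymani et al., 2020) as $O(N^{s+6})$. These schemes attain the exact Lagrange threshold, but the bounds are polynomial only for constant $s$. The exponential ill-conditioning of Fourier submatrices is quantified by Shah and Urschel (2026). Corrupted responses were left for future work by Soleymani et al., and have since been studied within univariate schemes (Borah et al., 2026). For $D\ge2$, we know of no published exact scheme with constant redundancy and polynomial amplification under a constant fraction of adversarial stragglers.

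A second line handles more general functions by approximate interpolation (Jahani-Nezhad and Maddah-Ali, 2020). There an approximation error remains even when the responses are exact.

A third line replaces the line by a curve of higher genus. Multiplying codewords on curves goes back to Chudnovsky and Chudnovsky (1988). It has been applied to coded computing over finite fields, where conditioning does not arise (Fidalgo-Díaz and Martínez-Peñas, 2024; Matthews and Soto, 2024).

Our proofs use classical Poincaré series and the spectral theorem for random covers of Magee et al. (2025). Comparing the density of samples with a growth weight through Jensen's formula is an idea from sampling theory in the disc (Seip, 1993). Our use of large circle averages to obtain a sharp constant follows the cutoff arguments of Lubetzky and Peres (2016) and Golubev and Kamber (2019). The decoder for corruptions is a quantitative form of error-locator decoding (Pellikaan, 1992).

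## 2. Coded Computation of Polynomials

We write $[K]=\{1,\dots,K\}$, and $e_1,\dots,e_K$ for the standard basis of $\mathbb C^K$. Logarithms are natural unless a base is shown. Table 1 lists the main symbols.

| Notation | Meaning |
|---|---|
| $K$, $N$ | Numbers of data blocks and of workers |
| $D$ | Bound on the degree of the function $f$ |
| $S$, $S_i$ | Encoding matrix in $\mathbb C^{N\times K}$, and its $i$-th row |
| $A$, $s$ | Set of responding workers, and $s=N-\lvert A\rvert$ |
| $\beta$ | Bound on the redundancy $N/K$ |
| $\rho$ | Slack: the master waits for $\rho DK$ responses |
| $\delta$ | Bound on the absolute error of a response |

*Table 1: Notation.*

### 2.1 Encoding

The blocks $X_1,\dots,X_K$ lie in a finite-dimensional real or complex vector space. Worker $i$ stores
$$\widetilde X_i=\sum_{k=1}^K S_{ik}X_k .$$
Given a polynomial $f$ of degree at most $D$, it returns a number $y_i$ with $|y_i-f(\widetilde X_i)|\le\delta$. Vector-valued functions are treated one coordinate at a time. The matrix $S$ depends neither on the data nor on $f$.

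We call $S$ *bounded* if $\|S_i\|_1\le2$ for all $i$. A coded block is then at most twice as large as the largest data block, in any norm. Some such normalization is necessary, since otherwise one could hide the errors by scaling $S$ up.

### 2.2 Decoding

The polynomial $P(x)=f(\sum_k x_kX_k)$ on $\mathbb C^K$ has degree at most $D$. It satisfies $P(e_k)=f(X_k)$ and $P(S_i)=f(\widetilde X_i)$. The master computes
$$\widehat P\in\operatorname*{arg\,min}_{\deg Q\le D}\ \max_{i\in A}|Q(S_i)-y_i| \tag{1}$$
and outputs $\widehat f_k=\widehat P(e_k)$. For fixed $D$, this is a convex program of polynomial size. It requires no knowledge of $f$ or $\delta$.

For any decoder, $\mathrm{err}_t$ denotes the $t$-th largest of the numbers $|\widehat f_k-f(X_k)|$.

## 3. Main Theoretical Results: Stability Analysis

### 3.1 A sampling condition

The accuracy of (1) depends on how large a polynomial can be at the points $e_k$ when it is small at the surviving rows.

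**Definition 1.** A matrix $S$ is *$(N_\star,C,\alpha)$-stable* if the following holds for every $A\subseteq[N]$ with $|A|=N-s\ge N_\star$, every polynomial $P$ of degree at most $D$, and every $t\in[K]$. The $t$-th largest of $|P(e_1)|,\dots,|P(e_K)|$ is at most
$$C\Big(1+\frac st\Big)^{\alpha}\max_{i\in A}|P(S_i)| .$$

### 3.2 Stability under stragglers

**Theorem 2.** *Fix an integer $D\ge1$ and reals $\rho>1$, $\beta\ge\rho D$ and $\epsilon>0$. Let*
$$\alpha=\frac{D\rho}{\rho-1}+\epsilon .$$
*There are constants $C,C'$ such that, for all sufficiently large $K$ and all $N$ with $\rho DK\le N\le\beta K$, some bounded $S\in\mathbb C^{N\times K}$ is $(\rho DK,C,\alpha)$-stable. For every $A$ with $|A|\ge\rho DK$, the decoder (1) then satisfies:*

1. *$\mathrm{err}_t\le 2C(1+s/t)^\alpha\,\delta$ for all $t\in[K]$;*
2. *$\frac1K\sum_k|\widehat f_k-f(X_k)|\le C'(1+s^\alpha/K)\,\delta$.*

The code is described in Section 4, and the proof is in Appendix A. Recovery is exact when $\delta=0$. One matrix serves all values of $s$, and the bounds depend on the number of workers that actually straggle. In particular, the batch mean has constant amplification for up to $K^{1/\alpha}$ stragglers.

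Linear decoding is also possible. Stability says that $(P(S_i))_{i\in A}\mapsto P(e_k)$ is a well-defined functional of norm at most $C(1+s)^\alpha$ for the maximum norm. By the Hahn–Banach theorem, it is given by weights with at most this $\ell_1$ norm.

### 3.3 A matching lower bound

The next bound holds for scalar data and a single known function, with no restriction on the decoder.

**Theorem 3.** *Let $S\in\mathbb C^{N\times K}$ be bounded, with $N\le\beta K$ and $\beta\ge1$. Let $0\le s<N$ and $f(x)=x^D$.*

1. *For every decoder and every integer $1\le t\le K/2$, there are data in $[0,1]$, a set of $s$ stragglers, and response errors of size at most $\delta$, for which*
$$\mathrm{err}_t\ge\frac12\min\Big\{1,\ \Big(\frac{1+s/t}{8\beta}\Big)^D\delta\Big\}.$$
2. *Over the same instances, every estimator of $\frac1K\sum_kf(X_k)$ has worst-case error at least*
$$\frac1{2K}\min\Big\{1,\ \Big(\frac{s+1}{2\beta}\Big)^D\delta\Big\}.$$

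As $\rho$ grows, the exponent of Theorem 2 approaches this lower bound. Complex coefficients are not needed for this.

**Corollary 4.** *For every $D\ge1$, $q\in(0,1)$ and $\epsilon>0$, there are constants $\beta,C$ such that, for all sufficiently large $K$, some bounded real matrix with $N=\beta K$ rows is $((1-q)N,C,D+\epsilon)$-stable. For no constants $\beta,C$ does this hold with an exponent smaller than $D$.*

Both results are proved in Appendix B. They identify $D$ as the infimum of the exponents achievable with constant redundancy. For a prescribed finite slack $\rho$, they place the best exponent between $D$ and $D\rho/(\rho-1)$, and we do not determine it within that interval.

### 3.4 Stability under corrupted responses

In exact arithmetic, Lagrange coding corrects $b$ arbitrary responses when $|A|\ge D(K-1)+2b+1$. Nearly the same condition suffices in the presence of noise.

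**Theorem 5.** *Fix $D\ge1$, $\rho>1$ and $\beta\ge\rho D$. There is a constant $C$ such that, for all sufficiently large $K$ and all $N$ with $\rho DK\le N\le\beta K$, some bounded $S\in\mathbb C^{N\times K}$ has the following property. Suppose that $|A|\ge\rho DK+2b$, that at most $b$ responses are arbitrary, and that the others have error at most $\delta$. Given $b$, a decoder achieves $\mathrm{err}_1\le N^C\delta$ by solving one least singular vector problem and one instance of (1).*

The proof is in Appendix C.

### 3.5 Convergence of coded gradient descent

Consider $\mathcal L(w)=\frac1K\sum_k\ell(w;X_k)$ on $\mathbb R^r$, where $\nabla_w\ell(w;\cdot)$ is a polynomial of degree at most $D$ for each $w$. Least squares and deep linear networks with squared loss have $D=2$. Networks with polynomial activations and squared loss have larger $D$.

At iteration $j$, the workers evaluate $\nabla_w\ell(w_j;\widetilde X_i)$ with error at most $\delta$ per coordinate. The master decodes, and takes a gradient step using the real part of the mean.

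**Corollary 6.** *Suppose that $\mathcal L$ is $L$-smooth and satisfies $\|\nabla\mathcal L\|^2\ge2\nu(\mathcal L-\mathcal L^*)$, where $\mathcal L^*=\inf\mathcal L$ and $0<\nu\le L$. Use the code of Theorem 2 and step size $1/L$. For every sequence of straggler sets of size at most $s\le N-\rho DK$,*
$$\mathcal L(w_j)-\mathcal L^*\le\Big(1-\frac\nu L\Big)^j(\mathcal L(w_0)-\mathcal L^*)+\frac{r\,C'^2}{2\nu}\Big(1+\frac{s^\alpha}K\Big)^2\delta^2 .$$

The error floor vanishes with $\delta$ at fixed redundancy, even if the same workers straggle in every round.

## 4. Code Design

The rows of a Lagrange code lie on a rational curve, where the amplification can be exponential in the size of an erased region. We use a curve on which a random walk leaves a region of size $s$ in about $\log s$ steps. Each step will cost only a constant factor in amplification.

### 4.1 A barycentric formula on a hyperbolic surface

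Equip the unit disc $\mathbb D$ with its metric of curvature $-1$, distance $d$ and Laplacian $\Delta$. Integrals are taken with respect to hyperbolic area. We use the identities
$$\Delta\log(1-|z|^2)=-1,\qquad \Big|\frac{z-p}{1-\bar pz}\Big|=\tanh\frac{d(z,p)}2,\qquad \frac{(1-|z|^2)(1-|p|^2)}{|1-\bar pz|^2}=\cosh^{-2}\frac{d(z,p)}2 .$$

For an even integer $\chi\ge2$, fix a closed orientable hyperbolic surface $\Sigma_0=\Gamma\backslash\mathbb D$ of genus $1+\chi/2$. Its area is $2\pi\chi$. For $F$ holomorphic on $\mathbb D$ and $\mu>0$, put
$$|F|_\mu(z)=(1-|z|^2)^\mu|F(z)| .$$
We call $F$ a *form of weight $\mu$* on a quotient $\Gamma'\backslash\mathbb D$ if $|F|_\mu$ is $\Gamma'$-invariant. Then $|F|_\mu$ is a continuous function on the quotient.

**Lemma 7.** *For any $J$ distinct points of $\Sigma_0$, there is a form of weight $J/\chi$ on $\Sigma_0$ whose zeros are simple and are exactly the lifts of those points.*

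Choose $p_1,\dots,p_J\in\mathbb D$ in distinct $\Gamma$-orbits, and let $\mathcal P$ be the union of these orbits. Let $\sigma$ be the form given by Lemma 7 for these points. Let $\tau$ be the form given for $\chi+1$ further points, so that $\tau$ has weight $a=1+1/\chi$.

Each $p\in\mathcal P$ can be written uniquely as $\gamma^{-1}p_j$ with $\gamma\in\Gamma$. Using the principal branch of the power, define
$$\kappa_j(z)=\frac1{(z-p_j)(1-\bar p_jz)^{2a-1}},\qquad h_p(z)=\frac{\kappa_j(\gamma z)}{\tau(\gamma z)},\qquad H=\sum_{p\in\mathcal P}h_p .$$
By construction, $h_{\gamma p}(\gamma z)=h_p(z)$ for every $\gamma\in\Gamma$.

**Lemma 8.** *The following hold.*

1. *Each $\sigma\tau h_p$ is holomorphic, and $\sum_p|\sigma\tau h_p|$ converges locally uniformly.*
2. *At a point $p'\in\mathcal P$, the function $\sigma\tau h_p$ is nonzero if and only if $p=p'$.*
3. *The function $g=\sigma\tau H$ is a form on $\Sigma_0$ of weight $m=(J+\chi+1)/\chi$, and it has no zero in $\mathcal P$.*

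The $\Gamma$-invariant function $\sum_p|h_p/H|$ is therefore continuous near $p_1$, where it equals $1$. Fix a small disc around $p_1$ that embeds in $\Sigma_0$, on which $g\ne0$ and this sum is at most $\sqrt2$. Let $Z_0\subset\Sigma_0$ consist of $N_0$ distinct points of that disc.

### 4.2 Lifting to an expanding cover

Let $\Sigma$ be a cover of $\Sigma_0$ of degree $n$. Call it *$\theta$-good* if $-\Delta$ has spectrum in $[\frac14-\theta^2,\infty)$ on the orthogonal complement of the functions pulled back from $\Sigma_0$.

**Theorem 9 (Magee, Puder and van Handel, 2025).** *Fix $\Sigma_0$ and $\theta>0$. The cover associated with a uniformly random homomorphism from $\Gamma$ to the symmetric group on $n$ letters is $\theta$-good with probability tending to one as $n\to\infty$.*

For $\theta<1/2$, a good cover is connected, so $\Sigma=\Gamma'\backslash\mathbb D$ for a subgroup $\Gamma'$ of index $n$. The data blocks are indexed by the $Jn$ points of $Y=\Gamma'\backslash\mathcal P$. The workers are indexed by the preimage $Z\subset\Sigma$ of $Z_0$, which has $N_0n$ points. Writing $[p]$ for the class of $p$ in $Y$, define
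$$u(z)=\frac{\sum_{p\in\mathcal P}h_p(z)\,e_{[p]}}{\sum_{p\in\mathcal P}h_p(z)}\in\mathbb C^{Y}. \tag{2}$$
This meromorphic map is $\Gamma'$-invariant, and $u(p)=e_{[p]}$ for $p\in\mathcal P$. The rows of the encoding matrix are the vectors $u(z)$ for $z\in Z$. Each has $\ell_1$ norm at most $\sqrt2$.

By Lemma 8, $gu$ is holomorphic. Hence, for every polynomial $P$ of degree at most $D$,
$$F=g^DP(u)\ \text{ is a form of weight }Dm\text{ on }\Sigma,\qquad |F|_{Dm}=|g|_m^D\,|P(u)| . \tag{3}$$
The factor $|g|_m$ does not depend on the cover. Stability therefore reduces to the following sampling inequality, which is our main technical result.

**Proposition 10.** *Fix $\Sigma_0$, finite sets $Y_0,Z_0\subset\Sigma_0$, and reals $\mu>0$ and $0<\theta\le1/8$. There is a constant $C$ with the following property. Let $\Sigma$ be a $\theta$-good cover of any degree $n$, and let $Y,Z$ be the preimages of $Y_0,Z_0$. Let $A\subseteq Z$ satisfy $|A|\ge(\mu\chi+1)n$. Then every form $F$ of weight $\mu$ on $\Sigma$ and every nonempty $T\subseteq Y$ satisfy*
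$$\min_{T}|F|_\mu\le C\Big(1+\frac{|Z\setminus A|}{|T|}\Big)^{(1+10\theta)\mu}\max_A|F|_\mu .$$

### 4.3 Cost of the scheme

As in Lagrange coding, each worker stores one coded block and evaluates $f$ once. The threshold is larger by a factor of about $\rho$. Our bounds concern errors in the responses, and treat the master's arithmetic as exact. The constants are independent of $K$, but we have not optimized them and make no claim about small clusters.

## Appendix A. Proofs of Proposition 10 and Theorem 2

### A.1 Lemmas

**Proof of Lemma 7.** Place a mass $2\pi$ at each of the $J$ points, and subtract $J/\chi$ times the area measure. The result has total mass zero, so it equals $\Delta U$ for a distribution $U$ on $\Sigma_0$. Lift $U$ to $\mathbb D$.

By the Weierstrass theorem, some holomorphic $\sigma_1$ has exactly the required zeros. The distribution
$$U-\frac J\chi\log(1-|z|^2)-\log|\sigma_1|$$
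has zero Laplacian, so it equals $\operatorname{Re}\psi$ for a holomorphic $\psi$. Then $\sigma=\sigma_1e^\psi$ satisfies $|\sigma|_{J/\chi}=e^U$, which is invariant. ∎

**Proof of Lemma 8.** The zeros of $\tau$ are simple and form a $\Gamma$-invariant set. Hence $\tau(z)/\tau(\gamma z)$ is holomorphic and nowhere zero. The function $\kappa_j(\gamma z)$ has no zeros, and its only pole is a simple pole at $p=\gamma^{-1}p_j$. Since $\sigma$ has simple zeros on $\mathcal P$, this proves holomorphy and part 2.

The identities of Section 4.1 and the invariance of $|\tau|_a$ give
$$(1-|z|^2)^a|\tau(z)h_p(z)|=(1-|p_j|^2)^{-a}\coth\frac{d(z,p)}2\,\cosh^{-2a}\frac{d(z,p)}2 .$$
The right side is $O(e^{-a\,d(z,p)})$ when $d(z,p)\ge1$. The set $\mathcal P$ is uniformly separated, so a ball of radius $R$ contains $O(e^R)$ of its points. Since $a>1$, part 1 follows.

Finally, $H$ is $\Gamma$-invariant, and $|g|_m=|\sigma|_{J/\chi}\,|\tau|_a\,|H|$. Together with parts 1 and 2, this gives part 3. ∎

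For the remaining lemmas, assume the setting of Proposition 10. Constants may depend on $\Sigma_0,Y_0,Z_0,\mu,\theta$, and never on the cover, $A$, $T$ or $F$. Note that $|Z_0|\ge\mu\chi+1$, because $|A|\le|Z_0|n$.

Let $M_R\psi(x)$ be the mean of the lift of $\psi$ over the hyperbolic circle of radius $R$ around a lift of $x$. The operator $M_R$ is a self-adjoint contraction on $L^2(\Sigma)$. It preserves nonnegativity, constants and integrals. Put
$$\xi=e^{-(1/2-2\theta)R}.$$

**Lemma 11.** *For all sufficiently large $R$, the following hold.*

1. *If $\psi$ vanishes on a fraction at least $c$ of the area of $\Sigma$, then $\|M_R\psi\|_2^2\le(1-3c/4)\|\psi\|_2^2$.*
2. *If $\psi$ is nonzero on at most $\xi^2n/4$ points of each fiber of $\Sigma\to\Sigma_0$, then $\|M_R\psi\|_2\le\xi\|\psi\|_2$.*

**Proof.** On an eigenfunction of $-\Delta$ with eigenvalue $x(1-x)$, the operator $M_R$ acts by the spherical function
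$$\Phi_x(R)=\frac1{2\pi}\int_0^{2\pi}(\cosh R+\sinh R\cos y)^{-x}\,dy ,$$
and $\Phi_x=\Phi_{1-x}$ (Iwaniec, 2002, Chapter 1). For real $x$ this is convex in $x$, and hence nondecreasing on $[1/2,1]$.

Suppose the eigenvalue is at least $1/4-\theta'^2$, where $0<\theta'<1/2$. We may take $\operatorname{Re}x\in[1/2,1/2+\theta']$. The base of the integrand is at least $\max\{e^{-R},e^R\cos^2(y/2)\}$. Splitting the integral at $|y-\pi|=e^{-R}$ gives
$$|\Phi_x(R)|\le\Phi_{1/2+\theta'}(R)\le C_{\theta'}\,e^{-(1/2-\theta')R}. \tag{4}$$

Every nonzero eigenvalue on $\Sigma$ is at least $\min\{\lambda_1(\Sigma_0),1/4-\theta^2\}>0$. By (4), for large $R$ the norm of $M_R$ on mean-zero functions is at most $1/2$. In part 1, the Cauchy–Schwarz inequality shows that the constant component of $\psi$ has squared norm at most $(1-c)\|\psi\|_2^2$. Part 1 follows.

Let $\Pi$ be averaging over fibers, which is the orthogonal projection onto the pulled-back functions. In part 2, the Cauchy–Schwarz inequality on each fiber gives $\|\Pi\psi\|_2\le(\xi/2)\|\psi\|_2$. By (4) with $\theta'=\theta$, we also have $\|M_R(\psi-\Pi\psi)\|_2\le(\xi/2)\|\psi\|_2$ for large $R$. Adding the two bounds proves part 2. ∎

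Define
$$G_R(x,z)=\max\Big\{0,\ \log\frac{\tanh(R/2)}{\tanh(d(x,z)/2)}\Big\},\qquad v_R=2\log\cosh\frac R2 .$$
Then $R-2\log2\le v_R\le R$. The function $G_R(x,\cdot)$ is the Green function of the ball of radius $R$ around $x$. For smooth $U$ on $\mathbb D$, Green's formula reads
$$M_RU(x)-U(x)=\frac1{2\pi}\int_{\mathbb D}G_R(x,\cdot)\,\Delta U . \tag{5}$$
For $A\subseteq Z$, let $W_A(x)$ be the sum of $G_R(x,z)$ over all lifts $z\in\mathbb D$ of points of $A$. This defines a function on $\Sigma$. Put
$$B=\mu v_R+\log3 .$$

**Lemma 12.** *We have $\int_\Sigma W_A=2\pi v_R|A|$, and $\int_\Sigma W_A^2\le C_Rn$ for a constant $C_R$ that also depends on $R$. For all sufficiently large $R$, we have $W_Z\ge B$ everywhere.*

**Proof.** Taking $U=-\log(1-|z|^2)$ and $x=0$ in (5) gives $\int G_R(x,\cdot)=2\pi v_R$. Unfolding the sum yields the first claim. For the second, note that $0\le W_A\le W_Z$. The function $W_Z$ is pulled back from a function on $\Sigma_0$ with only finitely many logarithmic singularities, which is square integrable.

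For the last claim, place a smooth nonnegative radial bump of integral $2\pi$ and radius $1/2$ at each lift of $Z_0$. The sum $\zeta$ of these bumps descends to $\Sigma_0$, where its mean is $|Z_0|/\chi$. Solve $\Delta U=\zeta-|Z_0|/\chi$ on $\Sigma_0$. By (5),
$$\frac1{2\pi}\int_{\mathbb D}G_{R-1}(x,\cdot)\,\zeta\ \ge\ \frac{|Z_0|}\chi v_{R-1}-2\|U\|_\infty .$$
A bump that contributes to the left side lies inside the ball of radius $R$ around $x$. In that ball, $G_R(x,\cdot)$ is superharmonic and dominates $G_{R-1}(x,\cdot)$. The bump centered at $z$ thus contributes at most $G_R(x,z)$. Therefore
$$W_Z(x)\ge(\mu+1/\chi)\,v_{R-1}-2\|U\|_\infty ,$$
which exceeds $B$ for large $R$. ∎

The next lemma shows that small sample values act like zeros wherever $F$ is large.

**Lemma 13.** *For each $R$ there is a constant $C_0\ge1$ with the following property. Suppose $|F|_\mu\le1$ on $A$, and let $\varphi=\log(1+|F|_\mu/C_0)$.*

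1. *If $\varphi(x)\ge\log3$, then $\varphi(x)\le M_R\varphi(x)+B-W_A(x)$.*
2. *For every $x$ and every $0<r\le1$, we have $\varphi(x)\le M_r\varphi(x)+\mu+1$.*

**Proof.** If $\gamma$ is any automorphism of $\mathbb D$, then $(F\circ\gamma)(\gamma')^\mu$ is holomorphic, with weighted modulus $|F|_\mu\circ\gamma$. We may therefore assume that $x$ lifts to $0$.

The lifts of $Z_0$ are uniformly separated. So the number of lifts of $A$ in the ball of radius $R$ is bounded, and their Euclidean distances are bounded below. The values of $|F|$ at these points are at most $e^{\mu v_R}$. The Lagrange polynomial $I$ that interpolates $F$ at them therefore satisfies $|I|_\mu\le|I|\le C_0$ on $\mathbb D$, for a suitable constant $C_0\ge1$. If there are no such points, take $I=0$.

The difference $F-I$ vanishes at all these points. On the circle of radius $R$, we have $1-|z|^2=e^{-v_R}$. Jensen's formula gives
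$$\log|F-I|_\mu(0)\le M_R\big(\log|F-I|_\mu\big)(0)+\mu v_R-W_A(x).$$
On the circle, $|F-I|_\mu\le C_0e^\varphi$. If $\varphi(x)\ge\log3$, then $|F|_\mu(0)\ge2C_0$, and so
$$|F-I|_\mu(0)\ge|F|_\mu(0)-C_0\ge\tfrac13C_0e^{\varphi(x)} .$$
Combining these bounds proves part 1.

For part 2, Jensen's inequality for $F$ at radius $r$ gives $\log(|F|_\mu(x)/C_0)\le M_r\varphi(x)+\mu$. The right side is nonnegative. Now use $\log(1+y)\le\log2+\max\{0,\log y\}$. ∎

### A.2 Proof of Proposition 10

By scaling, it suffices to treat the case $|F|_\mu\le1$ on $A$. If $F$ vanishes on $A$, apply that case to all multiples of $F$. Write $s=|Z\setminus A|$ and $t=|T|$.

Fix $R$ large enough for Lemmas 11 and 12, and so that
$$v_R\ge\chi\log3+1,\qquad B\le(1+\theta)\mu R .$$
Take $\varphi\ge0$ from Lemma 13. Fix $0<r_0\le1$ smaller than the injectivity radius of $\Sigma_0$, and smaller than half of every distance between distinct points of $Y_0$. The balls $\mathcal B_x$ of radius $r_0$ around the points of a fiber are then embedded and disjoint. The same holds around the points of $Y$. Averaging part 2 of Lemma 13 over radii gives
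$$\varphi(x)\le\mu+1+\frac1{\operatorname{area}(\mathcal B_x)}\int_{\mathcal B_x}\varphi . \tag{6}$$

*Step 1: $\varphi$ is small on a constant fraction of the surface.* Let $E_0=\{\varphi<\log3\}$. Off $E_0$, Lemma 13 gives $\varphi\le M_R\varphi+B-W_A$. On $E_0$, we trivially have $\varphi\le M_R\varphi+B$. Since $M_R$ preserves integrals,
$$\int_{\Sigma\setminus E_0}W_A\le2\pi\chi nB .$$
By Lemma 12 and the assumption on $|A|$,
$$\int_{E_0}W_A\ge2\pi n\big[(\mu\chi+1)v_R-\chi B\big]=2\pi n\,(v_R-\chi\log3)\ge n .$$
The Cauchy–Schwarz inequality now gives $\operatorname{area}(E_0)\ge n/C_R$. This is a constant fraction $c>0$ of the area of $\Sigma$.

*Step 2: $\varphi$ is large on only a small part of each fiber.* The function $\psi_0=(\varphi-\log3)_+$ vanishes on $E_0$ and satisfies $0\le\psi_0\le M_R\psi_0+B$. Part 1 of Lemma 11 gives
$$\|\psi_0\|_2\le\sqrt{1-3c/4}\,\|\psi_0\|_2+B\sqrt{2\pi\chi n}.$$
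Hence $\|\psi_0\|_2=O(\sqrt n)$, and so $\int_\Sigma\varphi=O(n)$. By (6), the sum of $\varphi$ over any fiber is $O(n)$. By Markov's inequality, there is a constant $C_1\ge\log3$ such that $E=\{\varphi>C_1\}$ contains at most $\xi^2n/4$ points of each fiber.

*Step 3: only the time spent near stragglers contributes.* Let $Q=\mathbf 1_EM_R\mathbf 1_E$ be the circle walk killed on leaving $E$. It preserves nonnegativity and satisfies $Q1\le1$. By part 2 of Lemma 11, its norm on $L^2$ is at most $\xi<1$.

Let $V$ be the set of points within distance $R$ of $Z\setminus A$. Its area is $O(s)$. Outside $V$, we have $W_A=W_Z\ge B$. The function $\psi=(\varphi-C_1)_+$ vanishes off $E$, and Lemma 13 gives
$$\psi\le Q\psi+B\,\mathbf 1_V .$$
Iterating, and using $Q^j\psi\to0$ in $L^2$, we obtain $\psi\le B\sum_{j\ge0}Q^j\mathbf 1_V$ almost everywhere.

Let $\pi_T$ be the uniform probability density on $\bigcup_{y\in T}\mathcal B_y$. Then $\|\pi_T\|_1=1$ and $\|\pi_T\|_2=O(t^{-1/2})$. Consequently,
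$$\langle\pi_T,Q^j\mathbf 1_V\rangle\le\min\big\{1,\ O(\xi^j\sqrt{s/t})\big\}.$$
Summing over $j$ gives
$$\langle\pi_T,\psi\rangle\le O(1)+\frac{B\log(1+s/t)}{2\log(1/\xi)}\le O(1)+\frac{1+\theta}{1-4\theta}\,\mu\log\Big(1+\frac st\Big).$$
For $\theta\le1/8$, we have $(1+\theta)/(1-4\theta)\le1+10\theta$. Finally, (6) gives
$$\min_T\varphi\le\frac1t\sum_{y\in T}\varphi(y)\le\mu+1+C_1+\langle\pi_T,\psi\rangle .$$
Since $|F|_\mu\le C_0e^\varphi$, the proposition follows. ∎

### A.3 Proof of Theorem 2

Set $J=\lceil(\chi+4)/(\rho-1)\rceil$ and $\mu=Dm$, so that $\mu\chi=D(J+\chi+1)$. As $\chi\to\infty$, we have $m\to\rho/(\rho-1)$. Fix $\chi$ large and $\theta\le1/8$ small, so that $(1+10\theta)\mu\le\alpha$.

Let $n=\lceil K/J\rceil$ and $N_0=\lfloor N/n\rfloor$. Since $N_0\le\beta J$, only finitely many sets $Z_0$ are needed, and we take constants that are valid for all of them. For large $K$, Theorem 9 supplies a $\theta$-good cover of degree $n$.

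Identify $[K]$ with a subset of $Y$. Let $\Psi:\mathbb C^Y\to\mathbb C^K$ delete the other coordinates. Give the worker at $z\in Z$ the row $\Psi u(z)$. The remaining workers, fewer than $n$, receive the row $e_1$ and play no part in the bound. Every row has $\ell_1$ norm at most $\sqrt2$.

Suppose $|A|\ge\rho DK$. Since $K\ge J(n-1)$ and $\rho J\ge J+\chi+4$, for large $n$ we have
$$|A\cap Z|\ge\rho DJ(n-1)-n\ge(\mu\chi+3D)(n-1)-n\ge(\mu\chi+1)n .$$
Also, $|Z\setminus A|\le s$.

Given $P$, let $T\subseteq[K]$ index the $t$ largest values $|P(e_k)|$. Apply Proposition 10 to $T$, to $A\cap Z$, and to the form $g^DP(\Psi u)$. By (3), its weighted modulus is $|g|_m^D|P(e_k)|$ at data point $k$, and $|g|_m^D|P(S_i)|$ at worker $i$. On $Y\cup Z$, the factor $|g|_m$ takes finitely many positive values, independent of $n$. This proves stability.

For the decoder, the true polynomial $P$ has objective at most $\delta$ in (1). Hence $|(\widehat P-P)(S_i)|\le2\delta$ for $i\in A$. Stability applied to $\widehat P-P$ gives part 1. Part 2 follows by summing $(1+s/t)^\alpha\le2^\alpha(1+s^\alpha t^{-\alpha})$ over $t$, since $\alpha>1$. ∎

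## Appendix B. Proofs of Theorem 3 and Corollaries 4 and 6

**Proof of Theorem 3.** For $T\subseteq[K]$, put $x_i=\sum_{k\in T}S_{ik}$. Suppose $|x_i|\le1/\lambda$ on $A$, and choose $y\in[0,1]$ with $y^D=\min\{1,\lambda^D\delta\}$. The all-zero response vector is then consistent with both datasets $X=0$ and $X=y\mathbf 1_T$.

For each $k\in T$, the decoder's output has error at least $y^D/2$ on one of these datasets. So on one of them, at least $|T|/2$ outputs have such an error. Moreover, the two means differ by $|T|y^D/K$.

Let $T$ consist of the $l$ columns of smallest $\ell_1$ norm. Then $\sum_i|x_i|\le2Nl/K\le2\beta l$. Declare the $s$ workers with the largest $|x_i|$ to be the stragglers. On $A$, we then have
$$|x_i|\le\min\Big\{2,\ \frac{2\beta l}{s+1}\Big\}.$$
For part 1, take $l=2t$ if $s\ge t$, and $l=K$ otherwise. In both cases, $l\ge2t$ and $|x_i|\le8\beta/(1+s/t)$ on $A$. For part 2, take $l=1$. ∎

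**Proof of Corollary 4.** Put $q'=(1+q)/2$. Choose an integer $M>D$ with $qM/(M-D)\le q'$. Choose $\rho$ with $D\rho/(\rho-1)<D+\epsilon$, and an integer $\beta'\ge\rho D/(1-q')$. Take the matrix $S$ of Section A.3 with $\beta'K$ rows and exponent $D+\epsilon$.

Fix distinct $x_1,\dots,x_M\in[-1,1]$. Replace each row $S_i$ by the group of real rows
$$\operatorname{Re}S_i+x_l\operatorname{Im}S_i,\qquad l\in[M].$$
Their $\ell_1$ norms are at most $\sqrt2\,\|S_i\|_1\le2$. The new matrix has $N=M\beta'K$ rows.

The map $x\mapsto P(\operatorname{Re}S_i+x\operatorname{Im}S_i)$ is a polynomial of degree at most $D$, and its value at $x=\sqrt{-1}$ is $P(S_i)$. If $D+1$ rows of a group survive, interpolation bounds $|P(S_i)|$ by a constant times the largest value of $|P|$ on those rows.

Every other group contains at least $M-D$ stragglers. With $s\le qN$ stragglers, there are at most $s/(M-D)\le\min\{s,q'\beta'K\}$ such groups. At least $\rho DK$ groups remain, so the stability of $S$ gives the first claim.

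For the second claim, stability with exponent $\alpha<D$ would give $\mathrm{err}_1\le2C(1+s)^\alpha\delta$. This contradicts Theorem 3 for $s=\lfloor qN\rfloor$, large $K$ and small $\delta$. ∎

**Proof of Corollary 6.** By Theorem 2, the gradient error $\eta_j$ satisfies $\|\eta_j\|\le\sqrt r\,C'(1+s^\alpha/K)\delta$. Smoothness gives
$$\mathcal L(w_{j+1})\le\mathcal L(w_j)-\frac{\|\nabla\mathcal L(w_j)\|^2}{2L}+\frac{\|\eta_j\|^2}{2L}.$$
Insert the assumed lower bound on $\|\nabla\mathcal L\|^2$, and sum the resulting geometric series. ∎

## Appendix C. Proof of Theorem 5

*The code.* Use the construction of Section A.3 with $\chi=2$, $\theta=1/8$ and $J=\lceil12/(\rho-1)\rceil$. Replace $A$ by $A\cap Z$, which loses fewer than $n$ responses.

Let $J'=\lfloor b/n\rfloor+1$, so that $b<J'n\le b+n$. Repeat the construction with $J'$ in place of $J$, keeping the same cover and the same point $p_1$. This gives functions $g'$ and $u'$. Since $J'\le\beta J+1$, we can choose $Z_0$ so close to $p_1$ that all the finitely many possible $g'$ are nonzero on it. The matrix $S$ then does not depend on $b$.

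Define three subspaces of $\mathbb C^Z$:

- $\mathcal V$ consists of the evaluations of $P(u)$, for $\deg P\le D$.
- $\mathcal U$ consists of the evaluations of linear functionals of $u'$.
- $\mathcal W$ is spanned by the entrywise products of an element of $\mathcal U$ and an element of $\mathcal V$.

Multiplying the underlying functions by $g^D$, $g'$ and $g^Dg'$ gives forms of weights $D(J+3)/2$, $(J'+3)/2$ and the sum of these, respectively. Put
$$k_1=(D(J+3)+1)n,\qquad k_2=(J'+4)n .$$
Apply Proposition 10 with $Y_0=Z_0$ and $|T|=1$. It gives $1\le\Lambda\le N^{O(1)}$ such that
$$\|x\|_\infty\le\Lambda\max_{i\in A'}|x_i| \tag{7}$$
for $A'\subseteq Z$, in each of the following cases: $x\in\mathcal V$ and $|A'|\ge k_1$; $x\in\mathcal U$ and $|A'|\ge k_2$; $x\in\mathcal W$ and $|A'|\ge k_1+k_2$.

Since $\rho DJ\ge D(J+3)+9$, for large $n$ we have
$$|A|-b\ge b+\rho DJ(n-1)-n\ge b+(D(J+3)+6)n\ge k_1+k_2 . \tag{8}$$

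*The decoder.* Find $E\in\mathcal U$ with $\|E\|_2=1$, and $Q\in\mathcal W$, that minimize
$$\sum_{i\in A}|E_iy_i-Q_i|^2 .$$
After eliminating $Q$ by orthogonal projection, this is a least singular vector problem. Discard the $k_2$ indices of $A$ with the smallest $|E_i|$, and solve (1) on the rest.

*Analysis.* Let $c\in\mathcal V$ be the vector of exact responses. Since $J'n>b$, some nonzero linear functional of $u'$ vanishes at all corrupted positions. It cannot vanish on all of $Z$, because Proposition 10 would then force it to vanish at every data point of $u'$, and hence on a basis.

Normalize its evaluation vector to obtain $E^\circ\in\mathcal U$. The pair $(E^\circ,E^\circ c)$ has objective at most $\delta^2$. The minimizer therefore satisfies $|E_iy_i-Q_i|\le\delta$ for all $i\in A$.

At the uncorrupted positions of $A$, this gives $|E_ic_i-Q_i|\le2\delta$. By (8), there are at least $k_1+k_2$ such positions. Since $Ec-Q\in\mathcal W$, inequality (7) gives $\|Ec-Q\|_\infty\le2\Lambda\delta$. Therefore
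$$|E_i|\,|y_i-c_i|\le3\Lambda\delta\qquad\text{for all }i\in A .$$

Now apply (7) to $E$ and the discarded set. The largest discarded value of $|E_i|$ is at least $\|E\|_\infty/\Lambda\ge1/(\Lambda\sqrt N)$. Every retained response, corrupted or not, thus satisfies
$$|y_i-c_i|\le3\Lambda^2\sqrt N\,\delta .$$
By (8), at least $k_1$ responses are retained. As in Section A.3, Proposition 10 shows that (1) amplifies this error by at most $N^{O(1)}$. ∎
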